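# Collapse of single-index estimators of heterogeneous treatment effects onto binary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Single-index models are used for heterogeneous treatment effects because the index shows which covariates modify the effect. This paper studies the polynomial sieve estimator of the index, computed over the unit sphere, when some covariates are binary. Although the model is correctly specified and identified, the estimator can be inconsistent: it puts all of its weight on one binary covariate, whether or not that covariate is relevant. For a fixed number of terms, we find the exact number at which this starts and the limit law of the estimator. In a randomized experiment with a linear effect and a cubic sieve, one binary covariate captures the index with limiting probability exactly one half. For a growing number of terms, a smooth link and Gaussian continuous covariates, the probability is at least one half under constant variance. It tends to one when the smaller group has the poorer overlap. A simple penalty restores consistency.

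**KEY WORDS**: Binary covariate, Heterogeneous treatment effect, Inconsistency, Leverage, Sieve method, Single-index model

## 1 Introduction

An analysis of heterogeneous treatment effects (HTE) should say for whom a treatment works. The single-index model answers with one vector of weights, and investigators read the large weights as the effect modifiers. In medical and survey data, most candidate modifiers are binary.

Dong, Gao and Peng (2019) estimated single-index models by Hermite series under a unit-norm constraint, which allows an unbounded link and unbounded covariates. Huang, Gao and Oka (2025) used this approach for propensity scores. Yu et al. (2025) applied it to doubly robust pseudo-outcomes to estimate HTE. In their application, the estimated index has weight −0.995 on one binary covariate and almost none on the other ten covariates. This leads to our question: is such an estimate evidence about effect modification, or can the estimator produce it unaided?

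The literature on discrete covariates concerns identification and consistent estimation. Ichimura (1993) gave identification conditions and worked on a compact parameter set. Horowitz and Härdle (1996) constructed a direct estimator of the discrete coefficients. It is also known that identification fails when the discrete covariates split the support of the index into disjoint pieces (Horowitz, 2009, Chapter 2). Continuous covariates with full support remove that failure, and they are the case treated here. We know of no earlier result on the inconsistency of the sieve estimator in this identified case.

We show that the estimator can produce such an index unaided. As the index approaches a binary coordinate axis, a polynomial in the index turns into two separate polynomials, one for each group. This limiting model contains the true effect and has as many parameters as the true model, so the noise decides between them. We determine the probability of this *collapse*.

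Three earlier ideas are used. Model classes that are not closed are familiar in tensor approximation (de Silva and Lim, 2008). Limit theory at points where several branches of a model meet is due to Chernoff (1954) and Drton (2009). The interaction of leverage with heteroskedasticity also causes inconsistency with many instruments (Hausman et al., 2012). For growing sieves we prove new bounds on the hat matrix of polynomial regression, which need no condition on the eigenvalues of the Gram matrix.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples, Section 5 returns to the survey data, and Section 6 concludes. Proofs are in the Appendix.

## 2 Estimation of heterogeneous treatment effect

### 2.1 Notation, data structure and target estimand

We observe $n$ independent copies of $(Y,D,X)$, where $D$ is a binary treatment. The covariate vector $X\in\mathbb R^p$ consists of $B\in\{0,1\}^q$ and $Z\in\mathbb R^d$, and we split $\gamma=(\gamma_B,\gamma_Z)$ accordingly. The model is
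$$Y=\mu_0(X)+Dg_0(\gamma_0^TX)+\epsilon,\qquad E[\epsilon\mid D,X]=0,\qquad\|\gamma_0\|=1.\tag{2.1}$$
Put $U=\gamma_0^TX$ and $\tau(X)=g_0(U)$. Under no interference and no unmeasured confounding, $\tau$ is the conditional average treatment effect.

We identify $\gamma$ with $-\gamma$ and write $\rho(\gamma,\gamma')=\min_\pm\|\gamma\pm\gamma'\|$. The axis of $B_j$ is $e_j$, and $\mathcal P_k$ denotes the polynomials of degree less than $k$.

Let $\pi$ be the propensity score and $\mu_1=\mu_0+\tau$. The doubly robust pseudo-outcome is
$$Y^*=\tau(X)+\frac{D\{Y-\mu_1(X)\}}{\pi(X)}-\frac{(1-D)\{Y-\mu_0(X)\}}{1-\pi(X)}=:\tau(X)+\xi.$$
Its plug-in version is $\widehat Y_i=Y_i^*+\Delta_i$.

### 2.2 Assumptions

The following assumptions hold throughout.

**Assumption 1** (Covariates and link). Every value of $B$ has positive probability. Given $B$, the vector $Z$ has an everywhere positive density and finite moments of all orders. The link $g_0$ is continuously differentiable and not periodic, and $\gamma_{0,Z}\ne0$.

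**Assumption 2** (Errors). Given $X$, the error $\xi$ is sub-Gaussian with a uniform constant, and $s^2(X)=\operatorname{Var}(\xi\mid X)$ is bounded away from zero.

**Assumption 3** (Nuisance estimation). We have $\Delta_i=G_i^T(\widehat\eta-\eta_0)+\Delta_i'$, where $\widehat\eta-\eta_0=O_p(n^{-1/2})$ and $\sum_i\Delta_i'^2=O_p(n^{-1})$. Here $G_i=G(Y_i,D_i,X_i)$, $E[G\mid X]=0$ and $E\|G\|^4<\infty$.

**Remark 1.** Assumption 3 is the usual Taylor expansion for correct, smooth parametric working models. Assumption 1 identifies $\gamma_0$. Indeed, suppose that $\tau(X)=g(\gamma^TX)$ almost surely. The cell $B=0$ shows that $\gamma_Z$ is a nonzero multiple of $\gamma_{0,Z}$. After rescaling, $\gamma_Z=\gamma_{0,Z}$ and $g=g_0$ almost everywhere. The cell where only $B_j$ equals one then gives $g_0(\cdot+\gamma_j)=g_0(\cdot+\gamma_{0,j})$, so $\gamma_j=\gamma_{0,j}$.

### 2.3 Estimation procedures

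The first $k$ Hermite polynomials span $\mathcal P_k$, so the profile criterion is
$$R_n(\gamma)=\min_{g\in\mathcal P_k}\sum_{i=1}^n\{\widehat Y_i-g(\gamma^TX_i)\}^2=\|(I-\Pi_\gamma)\widehat Y\|^2,$$
where $\Pi_\gamma$ is the hat matrix. Let $\widehat\gamma$ be any unit vector with $R_n(\widehat\gamma)\le\inf_{\|\gamma\|=1}R_n(\gamma)+o_p(1)$. Yu et al. (2025) also bound the norm of the Hermite coefficients by a large constant $M$. We omit this bound except in Theorem 1(iv).

To describe the sieve near $e_j$, write $\gamma\propto2e_j+\delta\beta$, with $\beta$ a unit vector orthogonal to $e_j$. Put
$$S=2B_j-1,\qquad W=\beta^TX,\qquad u=S+\delta W,\qquad t=SW+\delta W^2/2.$$
Then $u$ is an affine function of $\gamma^TX$, and $u^2=1+2\delta t$. For $\delta\neq0$, the sieve therefore has the basis $v_0,\dots,v_{k-1}$, where
$$v_{2i}=t^i,\qquad v_{2i+1}=ut^i.\tag{2.2}$$
These functions are polynomial in $(\delta,\beta)$. At $\delta=0$ they become $1,S,SW,W,W^2,SW^2,\dots$, which are linearly independent if $\beta_Z\ne0$.

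Let $\beta_j$ be the unit vector along $\gamma_0-\gamma_{0,j}e_j$. Write $v_l^0$ for $v_l$ at $(\delta,\beta)=(0,\beta_j)$, and let $V_j$ be the span of $v_0^0,\dots,v_{k-1}^0$. The space $V_j$ contains a separate polynomial in $U$ of degree less than $\lfloor k/2\rfloor$ for each value of $B_j$.

## 3 Asymptotic properties

We use C1 for fixed sieves, and C2 and C3 for growing sieves.

- **C1.** The link $g_0$ is a polynomial of degree $r\ge1$, and $k>r$ is fixed.
- **C2.** We have $q=1$ and $P(B=1)=\theta$. Given $B=b$, the vector $Z$ is $\mathcal N(z_b,\Sigma)$ and $s^2(X)=s_b^2$.
- **C3.** We have $k=o(n)$ and $n\inf_{g\in\mathcal P_{\lfloor k/2\rfloor}}E\{g_0(U)-g(U)\}^2\to0$.

**Remark 2.** Yu et al. (2025) assume a logistic propensity score, strict overlap and constant error variance $\sigma^2$. When $Z$ has full support, these force $\pi$ to depend on $B$ alone. Then $s_b^2=\sigma^2/\{\pi_b(1-\pi_b)\}$, as in C2, and poorer overlap means larger variance. Condition C3 is the usual undersmoothing. It follows from their approximation bound $O(k^{-m})$ and their condition $nk^{-m}\to0$.

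Under C1, put $k_0=2r$ for even $r$ and $k_0=2r+1$ for odd $r$, and let $\nu=\lceil(k-k_0)/2\rceil$. Let $\mathcal F\subset L^2(P_X)$ be the space of polynomials in $X$ of degree less than $k$. Let $\mathbb G$ be the centered Gaussian element of $\mathcal F$ with $\operatorname{Var}\langle\mathbb G,f\rangle=E[s^2(X)f^2(X)]$. For $k>k_0$, define
$$\mathcal L=\{g_0'(U)h^TX:h\in\mathbb R^p\},\qquad\mathcal T_0=\mathcal P_k(U)+\mathcal L,\qquad\mathcal T_j=V_j+\mathcal L+\{x^\nu\phi_j:x\in\mathbb R\},$$
where $\phi_j$ is given in (A.1). For even $k$, it is a nonzero multiple of $S^\nu W^{r+\nu}$ with $W=\beta_j^TX$. The definition of $\mathcal T_0$ is also used when $k\le k_0$.

**Theorem 1.** *Assume C1.*

*(i) If $k\le k_0$, then $\widehat\gamma$ is consistent.*

*(ii) Let $k>k_0$, and suppose that $q=1$ or $k=2r+2$. Then $\widehat\gamma$ converges in distribution to the law with masses $w_0,w_1,\dots,w_q$ at $\gamma_0,e_1,\dots,e_q$. Here $w_j$ is the probability that $\mathcal T_j$ is the cone nearest to $\mathbb G$, and every $w_j$ is positive.*

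*(iii) If moreover $q=1$, $s$ is constant and $\nu$ is odd, then $w_0=w_1=1/2$.*

*(iv) In the setting of (ii), bound the norm of the Hermite coefficients by $M_n\to\infty$. If $M_n/n^{r/(2\nu)}\to\infty$, the limit law is unchanged. If $M_n/n^{r/(2\nu)}\to0$, the estimator is consistent.*

The proof shows that the fitted effect is root-$n$ consistent whichever limit occurs. Prediction error therefore gives no warning of collapse.

We next let $k$ grow and allow a general link.

**Theorem 2.** *Assume C2, C3 and $k/(\log n)^3\to\infty$. If $(1/2-\theta)(s_1^2-s_0^2)>0$, then $\widehat\gamma\to_pe_1$.*

This holds for every $\gamma_0$, including those in which $B$ has coefficient zero.

**Theorem 3.** *Assume C2, C3, $s_0=s_1$ and $(\log n)^6\le k\le n^{2/7}/\log n$. Then, for every $\kappa>0$,*
$$\liminf_{n\to\infty}P\{\rho(\widehat\gamma,e_1)<\kappa\}\ge1/2.$$

For a remedy, let $\widetilde\gamma$ minimize $R_n(\gamma)+\lambda_n\|\gamma_B\|^2$ over the unit sphere, up to $o_p(1)$.

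**Theorem 4.** *(i) Assume C1, $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. With the sign of $\widetilde\gamma$ matched to $\gamma_0$, we have $\sqrt n(\widetilde\gamma-\gamma_0)\to_dh$. Here $h\perp\gamma_0$ is the centered normal vector for which the projection of $\mathbb G$ on $\mathcal T_0$ has the form $g(U)+g_0'(U)h^TX$.*

*(ii) Assume C2, C3, $k\log n=o(\lambda_n)$ and $\lambda_n=o(n)$. Then*
$$\rho(\widetilde\gamma,\gamma_0)=O_p\{\lambda_n/n+\sqrt{(k+\log n)/n}\}.$$

The proofs of Theorems 1–4 are given in the Appendix.

**Remark 3.** No remedy can work uniformly over smooth links. Take $q=1$, $\beta=\beta_1$ and $T>0$. For small $\delta$ of either sign, the sets $\{B=b,|W|\le T\}$ have disjoint short ranges under $\gamma\propto2e_1+\delta\beta$. Hence a compactly supported $C^1$ link of arbitrarily small $L^2$ norm reproduces $\tau$ on $\{|W|\le T\}$. The two samples can be coupled to agree except with probability $nP(|W|>T)$, which is arbitrarily small. As in Bahadur and Savage (1956), a test of the sign of $\gamma_B$ relative to $\gamma_Z$ that is valid over all such links has power no greater than its level.

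## 4 Analytical examples

The probabilities below are exact limits, not simulation results.

**Example 1** (Irrelevant coin flips). Let $Z$ be Gaussian, $s$ constant and $k=2r+2$. Append $q$ independent fair coin flips that have no effect. Then *$\widehat\gamma$ is asymptotically uniform on $\{\gamma_0,e_1,\dots,e_q\}$.*

To see this, put $S_j=2B_j-1$ and $\mathcal C=\mathcal P_{r+1}(U)+\mathcal L$. Here $\nu=1$, and
$$\mathcal T_0\ominus\mathcal C=\mathcal P_{2r+2}(U)\ominus\mathcal P_{r+1}(U),\qquad\mathcal T_j\ominus\mathcal C=S_j\{\mathcal P_{r+2}(U)\ominus\mathbb Rg_0'(U)\}.$$
These formulas use the independence of $U$, $Z-E[Z\mid U]$ and the $S_j$. The $q+1$ spaces are mutually orthogonal, and each has dimension $r+1$. The nearest cone is thus determined by the largest of $q+1$ independent $\chi^2_{r+1}$ variables. With a linear link, a cubic sieve and nine coins, the true index is found one time in ten.

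**Example 2** (Unequal overlap). Let $Z$ be standard normal and independent of $B$, with $\theta=0.3$, $\pi_0=0.5$ and $\pi_1=0.8$. Then $s_0^2=4\sigma^2$ and $s_1^2=6.25\sigma^2$. Take either link simulated by Yu et al. (2025), $g_0(x)=x$ or $g_0(x)=2x^3-1$, and $k=\lfloor n^a\rfloor$ with any $0<a<1$. By Theorem 2, $\widehat\gamma\to_pe_1$.

## 5 National Health and Nutrition Examination Survey

Nine of the eleven covariates in the school meal study of Yu et al. (2025) are binary. Their Table 2 reports weight −0.995 for the indicator of Black/African American identity. Every other weight is at most 0.058 in absolute value, and less than one fifth of its reported standard deviation.

This is the pattern that collapse produces. We have not reanalysed the data, whose design differs from ours, and we do not claim that collapse occurred. Our results show that the pattern alone is not evidence of effect modification. They do not contradict the theorems of that paper, whose Condition C6 requires a bounded density for every candidate index. That condition excludes the axis next to which the reported estimate lies.

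## 6 Conclusion

With binary covariates, identification does not make the polynomial sieve estimator of a single index consistent. The failure has positive probability for small fixed sieves and can have probability tending to one for growing sieves. Penalizing the weight on the binary covariates removes it.

Our results concern global minimizers; a local search started from a consistent estimate may avoid collapse. Two cases with growing $k$ remain open: a fixed coefficient bound $M$, and the case in which the larger group has the larger variance.

## Appendix

### Proof of Theorem 1

*Step 1: reduction to $\mathcal F$.* Let $\widehat f$ be the least squares fit of $\widehat Y$ on $\mathcal F$, and let $\|\cdot\|_n$ be the empirical norm. The residual sum of squares of $f\in\mathcal F$ is a constant plus $n\|\widehat f-f\|_n^2$. Since $\mathcal F$ has fixed dimension, $\|f\|_n/\|f\|\to_p1$ uniformly over $f\ne0$.

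Assumption 3 gives $n^{-1/2}\sum_i\Delta_if(X_i)=o_p(1)$, so $\sqrt n(\widehat f-\tau)\to_d\mathbb G$. As $\tau$ belongs to the model, the fitted effect is within $O_p(n^{-1/2})$ of $\tau$.

*Step 2: the ways to approach $\tau$.* In the basis $v_l^0$ we have $\tau=\sum_{l\le k_0}a_lv_l^0$ with $a_{k_0}\neq0$, because $v_{k_0}^0=W^r$. Apart from $l=k_0$, only indices $l\le2r-1$ occur. Thus $\tau\in V_j$ if and only if $k>k_0$.

Suppose that $g_n(\gamma_n^TX)\to\tau$ in $\mathcal F$ with $g_n\in\mathcal P_k$. Then $\varepsilon_n=\|\gamma_{n,Z}\|$ is eventually positive. Pass to a subsequence along which $\gamma_n$, $\gamma_{n,Z}/\varepsilon_n$ and each ratio $|\gamma_{n,j}|/\varepsilon_n$, $j\le q$, converge. The ratios may tend to infinity.

(a) Suppose all the ratios have finite limits. Then the limit $\gamma_*$ has $\gamma_{*,Z}\ne0$. The sieve spaces converge to $\mathcal P_k(\gamma_*^TX)$, which must contain $\tau$. Hence $\gamma_*=\gamma_0$.

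(b) Suppose only the $j$th ratio diverges. Along a further subsequence, $(\delta_n,\beta_n)\to(0,\beta_*)$ with $\beta_{*,Z}\ne0$. By (2.2), $\tau$ lies in the span of the $v_l(0,\beta_*)$, $l<k$. Remark 1, applied on $\{B_j=0\}$, gives $\beta_*=\pm\beta_j$. Since $(\delta,\beta)$ and $(-\delta,-\beta)$ give the same index, we may take $\beta_*=\beta_j$. In particular $k>k_0$.

(c) Two ratios $i,j$ cannot both diverge if $k\le2r+2$. The limit of $\gamma_{n,Z}/\varepsilon_n$ is parallel to $\gamma_{0,Z}$. So, for every cell $b$, the polynomial $x\mapsto g_n(\gamma_{n,B}^Tb+\varepsilon_nx)$ converges to one of degree $r$, whose leading coefficient does not depend on $b$. By Hurwitz's theorem, $g_n$ has $r$ complex zeros within $O(\varepsilon_n)$ of $\gamma_{n,B}^Tb$.

Along a subsequence, three of the points $0,\gamma_{n,i},\gamma_{n,j},\gamma_{n,i}+\gamma_{n,j}$ are at mutual distances of larger order than $\varepsilon_n$. Hence $3r\le k-1\le2r+1$, so $r=1$. But then $g_n$ is a cubic with three real zeros at which its slopes have the same sign, which is impossible.

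This proves (i). In the setting of (ii), it shows that near $\tau$ the model is a union of branches $\mathcal M_0,\dots,\mathcal M_q$. On $\mathcal M_0$ the index is near $\gamma_0$, and on $\mathcal M_j$ the pair $(\delta,\beta)$ is near $(0,\beta_j)$.

*Step 3: tangent cones.* Fix $j$ and $\beta=\beta_j$, and put $x=-\delta t/2$. Let $C(x)=1+xC(x)^2$ be the generating function of the Catalan numbers. As formal power series in $\delta$,
$$SW=tC(x),\qquad S=u(1-4x)^{-1/2}.$$
Both series in $x$ have positive coefficients. Therefore
$$v_l^0=\sum_{m\ge0}c_{lm}(-\delta/2)^mv_{l+2m},\qquad c_{l0}=1,\qquad c_{lm}>0\ \text{ for }l\ge1.$$

Insert this in $\tau=\sum a_lv_l^0$ and keep the terms with $l+2m<k$. This gives an element $f_\delta=\sum_{l<k}a_l(\delta)v_l$ of the sieve. The first term omitted from $v_l^0$ has $m=\lceil(k-l)/2\rceil$. This equals $\nu$ for $l=k_0$. It is larger for every smaller $l$, except possibly $l=k_0-1$, which has the opposite parity. Hence
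$$f_\delta=\tau+\delta^\nu\phi_j+O(|\delta|^{\nu+1}),\tag{A.1}$$
where $\phi_j$ is a nonzero combination of $v_k^0$ and $v_{k+1}^0$. For even $k$, only $l=k_0$ contributes, so $\phi_j$ is a multiple of $v^0_{k_0+2\nu}=S^\nu W^{r+\nu}$.

Write a general element of $\mathcal M_j$ as $f=\sum_l\{a_l(\delta)+c_l\}v_l(\delta,\beta)$. Taylor's formula gives
$$f-\tau=\delta^\nu\phi_j+\sum_lc_lv_l^0+\|\gamma_0-\gamma_{0,j}e_j\|\,g_0'(U)(\beta-\beta_j)^TX+o(|\delta|^\nu+\|c\|+\|\beta-\beta_j\|).\tag{A.2}$$
The three leading parts are linearly independent. Indeed, $\phi_j\notin V_j$, and for nonzero $h\perp e_j,\beta_j$ the variable $h^TX$ is not a function of $(B_j,U)$. The two remaining directions of $\mathcal L$, namely $g_0'(U)B_j$ and $g_0'(U)W$, lie in $V_j$.

It follows that $\sqrt n(\mathcal M_j-\tau)$ converges to $\mathcal T_j$. This cone is a subspace of dimension $k+p-1$ for odd $\nu$, and half of one for even $\nu$. In the same way, $\sqrt n(\mathcal M_0-\tau)$ converges to the subspace $\mathcal T_0$, which also has dimension $k+p-1$. By Step 1, the $q+1$ rescaled distances from $\widehat f$ to the branches converge jointly to the distances from $\mathbb G$ to the cones.

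*Step 4: the probabilities.* Note that $k>k_0$ implies $k\ge4$. The function $U^{k-1}\in\mathcal T_0$ is outside the span of every other cone, because their elements have degree at most $\lfloor(k+1)/2\rfloor<k-1$ in $Z$.

Next, change $B_j$ from 0 to 1 and translate $Z$ so that $U$ is unchanged. Every element of $\mathcal T_i$, $i\ne j$, changes by a multiple of $g_0'(U)$. The elements $B_j$ and $B_jU$ of $V_j$ change by $1$ and $U$. So one of these two is outside the span of every other cone.

The distance to a cone is the distance to its span or to its boundary subspace. By the last two paragraphs, these subspaces differ between cones. Ties therefore lie in the zero sets of finitely many nonzero quadratic forms, and have probability zero. Each cone is strictly nearest on a nonempty open set, and $\mathbb G$ is nondegenerate. This proves (ii).

In (iii), $\mathbb G$ is isotropic and the two cones are subspaces of equal dimension. Some orthogonal map exchanges them, so $w_0=w_1$.

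*Step 5: the coefficient bound.* The bound does not affect $\mathcal M_0$ near $\tau$. As a polynomial in $u$, the function $v_l$ is $(2\delta)^{-\lfloor l/2\rfloor}$ times a fixed monic polynomial of degree $l$. So the coefficient norm of $f$ in (A.2) has exact order
$$\sum_{l<k}|a_l(\delta)+c_l|\,|\delta|^{-\lfloor l/2\rfloor}.$$
If $\|f-\tau\|=O(n^{-1/2})$, then $|\delta|^\nu+\|c\|=O(n^{-1/2})$. The term $l=k_0$ alone then has order at least $n^{r/(2\nu)}$, so a bound of smaller order excludes the branch.

Conversely, $a_l(\delta)=O(|\delta|^{(\lfloor l/2\rfloor-r)_+})$, and $\lfloor l/2\rfloor\le r+\nu$ for $l<k$. If $\delta$ has exact order $n^{-1/(2\nu)}$ and $\|c\|=O(n^{-1/2})$, the norm is therefore $O(n^{r/(2\nu)})$. Such sequences give a dense subset of $\mathcal T_j$. This proves (iv). ∎

### Lemmas for growing sieves

Assume C2 and C3, and write $L=\log n$. Fix a small $\kappa>0$ and let $K=\{\gamma:\|\gamma\|=1,\ \|\gamma_Z\|\ge\kappa\}$, with $\gamma_0$ in its interior. Constants $c,C>0$ may depend on $\kappa$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and use three published inequalities.

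- *Hanson–Wright* (Rudelson and Vershynin, 2013). For independent, centered, uniformly sub-Gaussian $\xi_i$,
$$P(|\xi^TA\xi-E\xi^TA\xi|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$
- *Warren* (1968), in the form of Pollack and Roy (1993). Any $N\ge m$ polynomials of degree at most $D$ in $m$ real variables take at most $(CDN/m)^m$ sign vectors in $\{-1,0,1\}^N$.
- *Freedman* (1975). Suppose a martingale has increments bounded by $b$ and total conditional variance at most $v$. It deviates by more than $x$ with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$.

Almost surely, no $d+1$ of the $Z_i$ lie on a hyperplane. So every index with $\gamma_Z\ne0$ takes at least $n/(2d)$ distinct values, and $\Pi_\gamma$ has rank $k$. The matrix $\Pi_\gamma$ is unchanged by affine maps of the index. For $\gamma\in K$ we may therefore take the index values to be
$$u_i=a(2B_i-1)+\zeta_i,\qquad|a|\le C,\tag{A.3}$$
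with $\zeta_i$ standard normal and independent of $B_i$. Then $m(u)=P(B_i=1\mid u_i=u)$ is a logistic function with bounded slope.

The Plücker vector of the range of $\Pi_\gamma$ consists of the Vandermonde determinants
$$\psi_I=\prod_{i<j,\ i,j\in I}(u_j-u_i),\qquad|I|=k.$$
For two subspaces, the absolute inner product of their unit Plücker vectors is the product of the cosines of their principal angles.

Put $\Pi_0=\Pi_{\gamma_0}$, $\mathbf B=\operatorname{diag}(B_i)$ and $\Omega=\operatorname{diag}(s^2_{B_i})$. Let $\Pi_*$ be the projection on $V_1$ evaluated at the sample. We work on the event that each group has at least $k$ observations, whose probability tends to one. There, (2.2) shows that $\Pi_*$ is a limit of matrices $\Pi_\gamma$. It is the sum of a projection of rank $\lfloor k/2\rfloor$ within each group and a projection of rank at most one.

Finally, write $\tau$ also for the vector $(\tau(X_i))$, and put
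$$b_\gamma=\|(I-\Pi_\gamma)\tau\|,\qquad N(\Pi)=\|\Pi(\xi+\Delta)\|^2,\qquad R_0=\|\xi+\Delta\|^2.$$

**Lemma 1.** *The following hold uniformly over unit vectors $\gamma$.*

*(a) $R_n(\gamma)\ge R_0+b_\gamma^2/2-N(\Pi_\gamma)-O_p(L)$. Also $R_n(\gamma_0)\le R_0+o_p(1)$ and $\inf R_n\le R_0-N(\Pi_*)+o_p(1)$.*

*(b) $N(\Pi)=\operatorname{tr}(\Omega\Pi)+O_p(\sqrt{kL}+L)$ for $\Pi=\Pi_\gamma$ and for $\Pi=\Pi_*$.*

*(c) If $s_0=s_1$ and $\gamma\in K$, then $N(\Pi_\gamma)-N(\Pi_0)\le O_p(1)(\sqrt L\,\|\Pi_\gamma-\Pi_0\|_F+L)$.*

*Proof.* Condition on the covariates. For $\gamma_Z\ne0$, each entry of $\Pi_\gamma$ is a ratio of polynomials in $\gamma$ of degree at most $k^2$, with a positive denominator. Compare each entry with every multiple of $n^{-4}$ in $[-1,1]$. By Warren's bound, at most $n^C$ of the matrices $\Pi_\gamma$ approximate all the others to within $n^{-3}$ in Frobenius norm. Add $\Pi_{e_1}$ and $\Pi_*$ to this list.

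Since $\|\xi\|^2+\|\tau\|^2=O_p(n)$, the approximation errors are negligible. Hanson–Wright, the sub-Gaussian tail bound and a union bound give, with probability tending to one,
$$|\xi^TA\xi-\operatorname{tr}(\Omega A)|\le C(\sqrt L\|A\|_F+L),\qquad|\xi^T(I-\Pi_\gamma)\tau|\le C\sqrt L\,(b_\gamma+1).$$
These hold simultaneously for all $\gamma$ and all $A\in\{\Pi_*,\Pi_\gamma,\Pi_\gamma-\Pi_0,(\Pi_\gamma-\Pi_0)^2\}$.

Now use $\|\Delta\|=O_p(1)$ and the identity
$$R_n(\gamma)=R_0+b_\gamma^2+2(\xi+\Delta)^T(I-\Pi_\gamma)\tau-N(\Pi_\gamma).$$
This gives the lower bound in (a). For $\Pi_0$ and $\Pi_*$, the approximation error is $o_p(1)$ by C3, and hence so is the cross term. This gives the upper bounds. Parts (b) and (c) follow by expanding $N$. In (c) we also use $\operatorname{tr}(\Pi_\gamma-\Pi_0)=0$. ∎

The next lemmas concern the three statistics
$$F_\gamma=\operatorname{tr}(\mathbf B\Pi_\gamma),\qquad Q_\gamma=\|\mathbf B\Pi_\gamma(I-\mathbf B)\|_F^2,\qquad H_\gamma=\|\Pi_\gamma-\Pi_0\|_F^2=2k-2\operatorname{tr}(\Pi_\gamma\Pi_0).$$

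**Lemma 2.** *If $\Phi$ is $F$, $Q$ or $H$, then $\sup_{\gamma\in K}|\Phi_\gamma-E\Phi_\gamma|\le C\sqrt k\,L$ with probability tending to one.*

*Proof.* Each statistic is Lipschitz in the projections for the nuclear norm, with an absolute constant.

Let $\Pi^{(i)}$ be the hat matrix without observation $i$, padded with zeros. The ranges of $\Pi$ and $\Pi^{(i)}$ share the $(k-1)$-dimensional space of fitted vectors that vanish at $i$. The remaining direction of $\Pi$ is its $i$th column. That of $\Pi^{(i)}$ is the same column with its $i$th entry set to zero. Hence
$$\|\Pi-\Pi^{(i)}\|_*=2\sqrt{\Pi_{ii}},\qquad\Pi^{(i)}_{jj}-\Pi_{jj}=\frac{\Pi_{ij}^2}{1-\Pi_{ii}}\quad(j\ne i).\tag{A.4}$$

Fix $\gamma$ and reveal $X_1,\dots,X_n$ in turn. The statistic $\Phi^{(i)}$ computed without observation $i$ does not depend on $X_i$. So the Doob martingale of $\Phi_\gamma$ has bounded increments, and the $i$th has conditional variance at most
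$$CE[(\Pi_\gamma)_{ii}+(\Pi_0)_{ii}\mid X_1,\dots,X_{i-1}]\le\frac{2Ck}{n-i+1}.$$
The last step uses the exchangeability of $X_i,\dots,X_n$ and the fact that the leverages sum to $k$. The total conditional variance is at most $CkL$. Freedman's inequality now proves the claim on an $n^{-9}$-net of $K$, which has at most $n^C$ points.

It remains to pass from a net point $\gamma'$ to any $\gamma$ with $\|\gamma-\gamma'\|\le n^{-9}$. Let $J$ be the set of observations whose index value $\gamma'^TX_i$ is within $n^{-3}$ of another. Let $J'\subset J$ contain those within $n^{-3}$ of an earlier one. Every point of $J\setminus J'$ is close to a point of $J'$, and the points of $J\setminus J'$ are more than $n^{-3}$ apart. So $|J|\le3|J'|$. The index has a bounded density, so $P(|J'|\ge L)\le(C/n)^L$.

Outside an event of probability $O(1/n)$, we thus have $|J|\le3L$ at every net point and $\max_i\|X_i\|\le n$. Delete $J$. By (A.4), this changes $\Pi_\gamma$ and $\Pi_{\gamma'}$ by at most $6L$ each in nuclear norm.

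In the remaining sample, moving from $\gamma'$ to $\gamma$ multiplies each index difference by $1+O(n^{-5})$, and each $\psi_I$ by $1+O(n^{-3})$. All principal angles are therefore $O(n^{-3})$, and $\|\Pi_\gamma-\Pi_{\gamma'}\|_*\le CL$. So $|\Phi_\gamma-\Phi_{\gamma'}|\le CL$ on this event. Since $0\le\Phi\le2k$, we also have $|E\Phi_\gamma-E\Phi_{\gamma'}|\le CL$. ∎

**Lemma 3.** *Uniformly on $K$, $EQ_\gamma\ge ck/\sqrt L$. If $\theta<1/2$, then also $EF_\gamma\le k/2-ck/\sqrt L$.*

*Proof.* Use (A.3), and write $\Pi=\Pi_\gamma$ and $m_i=m(u_i)$. Given $u$, the $B_i$ are independent. Symmetrizing in $i,j$ and using $\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii})$ gives
$$E[Q_\gamma\mid u]=\sum_{i\ne j}m_i(1-m_j)\Pi_{ij}^2\ge\frac12\sum_i\min(m_i,1-m_i)\,\Pi_{ii}(1-\Pi_{ii}).\tag{A.5}$$

We bound $\Pi_{ii}=\max_{g\in\mathcal P_k}g(u_i)^2/\sum_jg(u_j)^2$ from below. Let $R=2\sqrt L$, and let $l$ be the largest odd integer not exceeding $k$. Take
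$$g(u)=\frac{\sin(l\arcsin x)}{lx},\qquad x=\frac{u-u_i}{R}.$$
This is a polynomial of degree $l-1$ with $g(u_i)=1$. For $|x|\le1$ it satisfies $|g|\le\min\{1,1/(l|x|)\}$.

With probability tending to one, all $|u_j|\le R-1$. If also $|u_i|\le1$, then
$$\Pi_{ii}^{-1}\le1+\sum_{j\ne i}\min\Big\{1,\frac{R^2}{l^2(u_j-u_i)^2}\Big\}.$$
Given $u_i$, the sum has mean at most $2nR/l$. Also $P(\Pi_{ii}>1/2)\le2k/n\to0$. By Markov's inequality, the event $\{|u_i|\le1,\ ck/(nR)\le\Pi_{ii}\le1/2\}$ has probability at least $c$. Now (A.5) gives the first claim, uniformly for $\theta$ in compact subsets of $(0,1)$.

For the second claim, hold $a$ fixed and vary $\theta$. At $\theta=1/2$, the map $(B_i,\zeta_i)\mapsto(1-B_i,-\zeta_i)$ preserves the law and $\Pi$, and sends $F$ to $k-F$. So $EF=k/2$ there. Since $F^{(i)}$ is independent of $B_i$, differentiating the product measure gives
$$\frac{d}{d\theta}EF=\sum_i\big\{E[F-F^{(i)}\mid B_i=1]-E[F-F^{(i)}\mid B_i=0]\big\}.$$
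If $B_i=0$, then $F-F^{(i)}\le0$ by (A.4). If $B_i=1$, the equality of the traces of $\Pi$ and $\Pi^{(i)}$ gives
$$F-F^{(i)}=\sum_{j:B_j=0}(\Pi^{(i)}_{jj}-\Pi_{jj})\ge\sum_{j:B_j=0}\Pi_{ij}^2.$$
So the derivative is at least $EQ_\gamma\ge ck/\sqrt L$. Integrate from $\theta$ to $1/2$. ∎

**Lemma 4.** *If $kL=o(n)$, then with probability tending to one, $b_\gamma^2\ge cn\rho^2(\gamma,\gamma_0)$ for all $\gamma\in K$.*

*Proof.* Let $X$ and $X'$ be conditionally independent copies given $\gamma^TX$. Under C2, their joint law is weakly continuous in $\gamma\in K$. We claim that, for some $c>0$ and all $\gamma\in K$,
$$P\{|\tau(X)-\tau(X')|\ge2c\rho(\gamma,\gamma_0)\}\ge2c.$$
Otherwise $\{\tau(X)-\tau(X')\}/\rho(\gamma_n,\gamma_0)\to_p0$ along some sequence $\gamma_n\to\gamma_*$. If $\gamma_*\ne\gamma_0$, then $\tau(X)$ is a function of $\gamma_*^TX$, contrary to Remark 1.

If $\gamma_*=\gamma_0$, we may assume that $(\gamma_n-\gamma_0)/\|\gamma_n-\gamma_0\|\to h$, where $h\perp\gamma_0$. Since $\gamma_n^T(X-X')=0$, the ratio converges in law to $-g_0'(U)h^T(X-X')$. This limit is not almost surely zero, because $g_0$ is not constant and $h^TX$ is nondegenerate given $U$. The claim follows.

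By the triangle inequality, every $g\in\mathcal P_k$ satisfies
$$P\{|\tau(X)-g(\gamma^TX)|\ge c\rho(\gamma,\gamma_0)\}\ge c.$$
By Warren's bound, the sets $\{x:|\tau(x)-g(\gamma^Tx)|\ge y\}$, indexed by $(g,\gamma,y)$, pick out at most $(Cn)^{k+p+1}$ subsets of any $n$ points. The logarithm of this number is $o(n)$. By the Vapnik–Chervonenkis theorem, their empirical probabilities converge uniformly. So, simultaneously for all $g$ and $\gamma$, at least $cn/2$ of the residuals have size at least $c\rho(\gamma,\gamma_0)$. ∎

**Lemma 5.** *For $\gamma\in K$, $E\|\Pi_\gamma-\Pi_0\|_F\le Ck^2\rho(\gamma,\gamma_0)$.*

*Proof.* Let $\dot\Pi[z]$ be the derivative of the hat matrix when the vector $u$ in (A.3) moves in direction $z$. Then $\|\dot\Pi[z]\|_F/\sqrt2$ is the speed of the unit Plücker vector. Put $k_2=\binom k2$. We bound the speed in three directions.

First, let $\zeta'$ be an independent standard normal vector, and set
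$$u_i(t)=a(2B_i-1)+\zeta_i\cos t+\zeta_i'\sin t.$$
Almost surely no three of the points $(\zeta_i,\zeta_i')$ are collinear, so $\psi(t)$ never vanishes. Its coordinates are trigonometric polynomials of degree at most $k_2$. The curve $\psi/\|\psi\|$ therefore meets almost every great hypersphere at most $2k_2$ times. By Crofton's formula, its length is at most $2\pi k_2$. The law of its speed does not depend on $t$, so $E\|\dot\Pi[\zeta']\|_F\le k^2$.

Second, take $z_i=m(u_i)$. Then $|\dot\psi_I|\le k_2\operatorname{Lip}(m)|\psi_I|$ for every $I$, so $\|\dot\Pi[z]\|_F\le Ck^2$.

Third, take $z_i=B_i-m(u_i)$. Given $u$, these are independent, centered and bounded by one. Each is a conditional expectation of a random sign, and so also of $\sqrt{\pi/2}$ times a standard normal variable. Jensen's inequality and the first bound give $E\|\dot\Pi[z]\|_F\le Ck^2$.

Under C2, $h^TX_i=c_1+c_2u_i+c_3B_i+c_4\zeta_i'$, with coefficients bounded by $C\|h\|$ and with $\zeta_i'$ standard normal and independent of $(B_i,u_i)$. The first two terms do not move $\Pi$. So the expected speed in direction $h$ is at most $Ck^2\|h\|$.

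If $\rho(\gamma,\gamma_0)\le\|\gamma_{0,Z}\|/2$, integrate along the segment from $\gamma_0$ to the nearer of $\pm\gamma$. Otherwise use $\|\Pi_\gamma-\Pi_0\|_F\le\sqrt{2k}$. ∎

### Proof of Theorem 2

After relabelling the groups, $\theta<1/2$ and $s_1>s_0$. We have
$$\operatorname{tr}(\Omega\Pi)=s_0^2k+(s_1^2-s_0^2)\operatorname{tr}(\mathbf B\Pi),\qquad\operatorname{tr}(\mathbf B\Pi_*)\ge(k-1)/2.$$
Lemmas 1–3 give
$$\inf_KR_n-\inf R_n\ge(s_1^2-s_0^2)\Big\{\frac{k-1}2-\sup_KF_\gamma\Big\}-O_p(\sqrt{kL})\ge\frac{ck}{\sqrt L}-O_p(\sqrt k\,L).$$
The right side tends to infinity in probability, because $k/L^3\to\infty$. Hence $P(\widehat\gamma\in K)\to0$ for every small $\kappa$. ∎

### Proof of Theorem 3

Write $s=s_0=s_1$, $\rho=\rho(\gamma,\gamma_0)$ and $\omega_n=\sqrt k\,L^{-1/4}$. By Lemma 5, the median of $H_\gamma$ is at most $Ck^4\rho^2$. By Lemma 2, its mean is within $C\sqrt kL$ of its median. A second use of Lemma 2 gives, with probability tending to one and for all $\gamma\in K$,
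$$\|\Pi_\gamma-\Pi_0\|_F\le Ck^2\rho+Ck^{1/4}\sqrt L.$$
Lemmas 1 and 4 now give, uniformly on $K$,
$$R_n(\gamma)-R_0+N(\Pi_0)\ge cn\rho^2-O_p(1)(k^2\sqrt L\,\rho+k^{1/4}L)\ge-O_p(k^4L/n+k^{1/4}L).$$
The last term is $o_p(\omega_n)$ in the stated range of $k$. Hence
$$\inf_KR_n-\inf R_n\ge N(\Pi_*)-N(\Pi_0)-o_p(\omega_n).$$

Put $A=\Pi_*-\Pi_0$, and let $\Pi_+$ project on the sum of the two ranges. By Assumption 3 and the Cauchy–Schwarz inequality,
$$\sum_i(\Pi_+)_{ii}E[\|G_i\|^2\mid X_i]=O_p(\sqrt{kn}).$$
Since $E[G\mid X]=0$, this gives $\|\Pi_+\Delta\|=O_p\{(k/n)^{1/4}\}$. Also $\|A\xi\|=O_p(\sqrt k)$. Therefore
$$\inf_KR_n-\inf R_n\ge\xi^TA\xi-o_p(\omega_n).\tag{A.6}$$

Condition on the covariates. The form $\xi^TA\xi$ has mean $s^2\operatorname{tr}A=0$. The block $\mathbf B\Pi_*(I-\mathbf B)$ has Frobenius norm at most one. By Lemmas 2 and 3, the variance $\sigma_n^2$ of the form thus satisfies, with probability tending to one,
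$$\sigma_n^2\ge2s^4\sum_{i\ne j}A_{ij}^2\ge2s^4(\sqrt{Q_{\gamma_0}}-1)^2\ge c\,\omega_n^2.$$

We show that $\xi^TA\xi/\sigma_n$ is asymptotically standard normal, by Lindeberg's method. The expression
$$\xi^TA\xi=\sum_{i\ne j}A_{ij}\xi_i\xi_j+\sum_iA_{ii}(\xi_i^2-s^2)$$
is affine in each pair $(\xi_i,\xi_i^2-s^2)$. Replace these pairs one at a time by centered Gaussian pairs with the same covariance. For a test function with bounded third derivative, the total error is at most
$$C\sigma_n^{-3}\sum_i\Big(\sum_jA_{ij}^2\Big)^{3/2}\le Ck\,\omega_n^{-3}\to0,$$
where we used $\|A\|\le1$ and $\|A\|_F^2\le2k$.

The resulting variable is a Gaussian quadratic form with bounded eigenvalues plus a linear form, and it has variance $\sigma_n^2$. Diagonalization shows that each of its cumulants of order three or more is $O(\sigma_n^2)$. Since $\sigma_n\to\infty$, asymptotic normality follows.

Thus $\liminf P(\xi^TA\xi>x\sigma_n)$ is arbitrarily close to $1/2$ for small $x>0$. By (A.6), $\liminf P(\widehat\gamma\notin K)\ge1/2$ for every small $\kappa$. ∎

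### Proof of Theorem 4

(i) Step 1 of the proof of Theorem 1 gives $R_n(\gamma_0)-\inf R_n=O_p(1)$. Comparing $\widetilde\gamma$ with $\gamma_0$ yields
$$\|\widetilde\gamma_B\|^2\le\|\gamma_{0,B}\|^2+O_p(1/\lambda_n),$$
so $\|\widetilde\gamma_Z\|$ stays away from zero. The same comparison gives $R_n(\widetilde\gamma)\le R_n(\gamma_0)+o_p(n)$, so the fitted effect converges to $\tau$. Case (a) of Step 2 then shows that $\widetilde\gamma$ is consistent.

Write $\rho=\rho(\widetilde\gamma,\gamma_0)$. Near $\gamma_0$, the model is a regularly parametrized manifold with tangent space $\mathcal T_0$. Hence $cn\rho^2\le O_p(1)+2\lambda_n\rho$, and $\rho=O_p(n^{-1/2})$. At this scale the penalty varies by $o_p(1)$. The rescaled error of the fitted effect therefore converges to the projection of $\mathbb G$ on $\mathcal T_0$, which gives the stated limit.

(ii) By Lemma 1, uniformly over the sphere,
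$$R_n(\gamma)\ge R_n(\gamma_0)+b_\gamma^2/2-O_p(k+L).$$
Since $k+L=o(\lambda_n)$, we obtain $\|\widetilde\gamma_B\|^2\le\|\gamma_{0,B}\|^2+o_p(1)$. So $\widetilde\gamma\in K$ with probability tending to one. Lemma 4 then gives $cn\rho^2\le2\lambda_n\rho+O_p(k+L)$, which is the stated rate. ∎
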